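# Graded Tax Relief: Sharp Limits on Redistribution When Homes Are Nearly Identical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valenzuela-Stookey (2020) shows that capping school expenditure in rich districts can raise it in poor districts and leave no district worse off. His argument needs homes of different qualities. I determine how large the effect can be when the heterogeneity $\varepsilon$ of homes is small and three or more districts start near a strict, interior, fully ranked equilibrium of the economy with identical homes. Consider any self-financing reform that harms no district and pays nothing to districts that cut their spending. If $m$ districts cut, spending in the poorest district rises by at most order $\varepsilon^{1+1/(2^m-1)}$. Equal cuts, as in the original proposal, deliver at most order $\varepsilon^2$. For each $m\ge2$ and suitable housing stocks, caps alone attain the first bound, with the uncapped districts free to respond. To attain it, each cut must be of the order of the square root of the cut below it. If a district may instead be paid to cut, the attainable increase does not vanish with $\varepsilon$.

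---

Reforms of school finance are hard to enact when some districts expect to lose from them. Valenzuela-Stookey (2020), henceforth VS, proposes one with no losing district. Districts compete for wealthy home buyers by spending on schools, and each district's spending depresses home values elsewhere. Equal cuts in several rich districts can therefore benefit all of them, while leaving room for poor districts to spend more. VS also observes that the argument fails when all homes are identical.

This paper asks how much redistribution the idea can deliver, and whether equal cuts are the right way to use it. I answer both questions for economies in which the heterogeneity $\varepsilon$ of homes is small relative to the gaps in school quality. Districts are then almost completely stratified by income, which is the situation the policy is meant to address.

Number the districts from 1, the worst funded, to $N$, the best funded. Home prices are built up from the bottom of the market. A cut of size $x$ therefore gives a benefit of order $x$ to each higher district, but of order at most $\varepsilon x$ to each lower one. It costs the cutting district an amount of order $x^2$, because that district was optimizing. With equal cuts, the lowest capped district requires $x^2\lesssim\varepsilon x$. The cuts are then at most of order $\varepsilon$, and they can offset an increase of order at most $\varepsilon^2$ in district 1.

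Unequal cuts do much better. Suppose that the top district cuts by $X$. This can compensate the lowest capped district for a cut of order $(\varepsilon X)^{1/2}$. That cut compensates the next district for one of order $(\varepsilon X)^{1/4}$, and so on. With $m$ capped districts the chain closes when $X\approx(\varepsilon X)^{1/2^m}$. District 1 can then raise its spending by order
$$\varepsilon X\approx\varepsilon^{1+1/(2^m-1)}.$$
With four districts, three of them capped, the orders of magnitude are as follows.

| District | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Change in spending | $+\varepsilon^{8/7}$ | $-\varepsilon^{4/7}$ | $-\varepsilon^{2/7}$ | $-\varepsilon^{1/7}$ |
| Gain in payoff | $\varepsilon^{8/7}$ | $\varepsilon^{8/7}$ | $\varepsilon^{4/7}$ | $\varepsilon^{2/7}$ |

Starting near a strict, interior, fully ranked equilibrium of the identical-homes economy, I prove that this exponent is exact. The upper bound is uniform over housing stocks. It covers caps, floors and fees of any size, provided that no district which cuts receives a net transfer. For suitable housing stocks, caps alone attain it. Without the restriction on transfers the bound fails: paying district 2 to spend less permits an increase in district 1 that does not shrink with $\varepsilon$.

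*School finance*

The closest work is VS, whose model and welfare criterion I use. Proposition 7 of VS gives the direction of the welfare effects of equal cuts, holding the uncapped districts' spending fixed. Fernández and Rogerson (1996) study Pareto improving reforms in stratified communities where spending is chosen after households locate. Hoxby (2001) shows that equalization can level spending down, and Calabrese, Epple and Romano (2024) study the political economy of state and local school finance. The upward transmission of prices is familiar from assignment models of housing, such as Määttänen and Terviö (2014).

*Externalities and small deviations*

The comparison of second-order private losses with first-order external effects is that of Akerlof and Yellen (1985). Elliott and Golub (2019) relate Pareto improvements without transfers to cycles in the network of marginal externalities. Here every cycle contains a weak link, and the question is the size of the improvement, which marginal externalities alone do not determine. Chains of inequalities $x_i^2\le x_{i-1}$ are a standard source of exponents $2^{-m}$ in the theory of error bounds; see Sturm (2000). I know of no earlier version of the rates or the cap schedule derived here.

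Section 1 sets out the model and Section 2 derives prices and externalities. Section 3 contains the results, and Section 4 concludes. Proofs are in the appendix.

## 1 The model

I use the first-period game of VS (Sections 3.1–3.2), with owner-occupied homes and some added regularity. There are $N\ge3$ districts, each with a mass $1/N$ of homes. District $j$ chooses a school quality $s_j\in[0,\bar s]$, which requires expenditure $e(s_j)$ per home. The function $e$ is smooth and convex with $e'>0$, so changes in quality and in expenditure are of the same order.

Home quality in district $j$ has CDF $Q_j$, with a bounded density that is positive on its support $[0,\bar q_j]\subseteq[0,\bar q]$. I call $(Q_1,\dots,Q_N)$ a *housing stock*. Its *heterogeneity* is
$$\varepsilon=\max_j\int q\,dQ_j(q).$$
In the *benchmark* economy every home has quality $0$. Benchmark objects carry the superscript $0$.

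A unit mass of buyers arrives. Their per-period incomes have CDF $F$, with a smooth positive density on a compact interval. A home of quality $q$ in district $j$ has *location quality* $\ell=s_j+q$. A buyer's payoff is $\ell$ plus the utility $u$ of consumption in each of two periods. I assume that $u$ is smooth on $(0,\infty)$, that $u'>0>u''$, and that $u(0+)=-\infty$. Set $u=-\infty$ on $(-\infty,0]$.

Buyers borrow and save at rate $r$, so lifetime resources $z$ are worth
$$v(z)=\max\{u(z_1)+u(z_2):z_1+z_2/(1+r)=z\}.$$
The function $v$ inherits the stated properties of $u$.

The *user cost* of a home is its price plus its tax bill, less its discounted resale price. As in VS, an outside option fixes the user cost of the worst location at some level $\underline p$. Write $\underline p+P(\ell)$ for the user cost at location quality $\ell$. The buyer at income quantile $t$ then obtains $\ell+v(y(t)-P(\ell))$, where
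$$y(t)=\tfrac{2+r}{1+r}F^{-1}(t)-\underline p .$$
I assume $y(0)>0$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless noted, neither they nor the meaning of "small $\varepsilon$" depend on the housing stock. I write $\partial_k$ for $\partial/\partial s_k$.

## 2 Housing market equilibrium

Given a profile $s$, location quality has CDF $G(\ell)=\frac1N\sum_jQ_j(\ell-s_j)$. Richer buyers obtain better locations, and equilibrium user costs are unique (VS, Lemmas 1 and 3). With $\psi=1/v'$, they are given by
$$P(\ell)=0\ \text{ for }\ell\le\min_js_j,\qquad P'(\ell)=\psi\big(y(G(\ell))-P(\ell)\big)\ \text{ for a.e. larger }\ell. \tag{1}$$
Indeed, under (1) the derivative in $\ell$ of buyer $t$'s payoff has the sign of $t-G(\ell)$, so the market clears. In the benchmark, (1) says that the marginal buyer between adjacent districts is indifferent, as in Section 3.3 of VS.

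Districts will care about the average premium on their homes,
$$R_j(s)=\int P(s_j+q)\,dQ_j(q).$$

**Lemma 1.** *Equation (1) has a unique solution. For $k\ne j$, $R_j$ is nonincreasing in $s_k$. The function $R_j^0$ is continuous, and $|R_j-R^0_j|\le C\varepsilon$ at every profile.*

### 2.1 Comparative statics

When school qualities are distinct, externalities in the benchmark run only from lower districts to higher ones. Heterogeneity changes each externality by at most order $\varepsilon$, whatever the shape of the housing stock.

**Lemma 2.** *Fix $g>0$ and consider profiles with $s_{j+1}-s_j\ge g$ for all $j<N$.*

*i. $R^0_j$ is smooth, concave in $s_j$, and independent of $s_k$ for $k>j$. For $k<j$, $\partial_kR^0_j<0$.*

*ii. $R_j$ is continuously differentiable and $|\nabla R_j-\nabla R_j^0|\le C\varepsilon$, where $C$ may depend on $g$.*

## 3 District actions

A district maximizes $\theta s_j$, with $\theta>0$, plus the average utility of its current owners, who are selling their homes. Resale prices in the next period do not depend on current actions (VS, Lemma 5). The district sets each home's tax bill freely, so it equalizes its owners' consumption. With a net transfer $T_j$ per home, its payoff is therefore
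$$\Pi_j(s;T_j)=\theta s_j+u\big(W_j+R_j(s)-e(s_j)+T_j\big). \tag{2}$$
Here $W_j$ is the sum of the owners' average wealth, the average discounted resale price, and $\underline p$. I treat $W_j$ as a parameter and hold it fixed as the housing stock varies. Write $\Pi_j(s)=\Pi_j(s;0)$. The following is maintained from now on.

**Assumption 1.** *The benchmark game has an equilibrium $s^*$ with $0<s^*_1<\dots<s^*_N<\bar s$, at which every district's best response is unique.*

Such economies exist for every $N$. Take $u=\log$, $e(s_j)=\Gamma s_j$ and $W_j=\Gamma(\omega_j+1/\theta)$, where $0<\omega_1<\dots<\omega_N<\bar s$. Up to a constant, $\Pi^0_j$ equals $\theta s_j+\log(\omega_j+1/\theta-s_j+R^0_j/\Gamma)$. At $1/\Gamma=0$ this has a unique, nondegenerate maximum at $\omega_j$. The implicit function theorem then gives Assumption 1 for large $\Gamma$.

At $s^*$ the first-order condition gives $\partial_jR^0_j-e'=-\theta/u'\neq0$. Hence
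$$\partial_j^2\Pi^0_j=u''\,(\partial_jR^0_j-e')^2+u'\,(\partial^2_jR^0_j-e'')<0 .$$
Fix a closed cube $B\subset(0,\bar s)^N$, with center $s^*$ and half-width $\rho$, on which this inequality holds, benchmark consumption is positive, and the ranking of districts is strict. A *status quo* for a housing stock is a pure equilibrium $s\in B$ of its game.

Part i of the next lemma is VS's observation that caps cannot help when homes are identical. It allows for cuts that reorder the districts.

**Lemma 3.**

*i. If $s\le s^*$ and $\Pi^0_j(s)\ge\Pi^0_j(s^*)$ for all $j$, then $s=s^*$.*

*ii. For small $\varepsilon$, $|\nabla\Pi_j-\nabla\Pi^0_j|\le C\varepsilon$ on $B$, and every status quo is within $C\varepsilon$ of $s^*$.*

*iii. Fix $\rho'>0$. If $\varepsilon$ and $|s-s^*|$ are small enough, then $\Pi_j(t,s_{-j})<\Pi_j(s)$ whenever $|t-s_j^*|\ge\rho'$.*

### 3.1 The limit on redistribution

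A *reform* of a status quo $s$ consists of any profile $\hat s\in[0,\bar s]^N$ and transfers with $\sum_jT_j\le0$. District $j$ *cuts* if $x_j=\max\{s_j-\hat s_j,0\}$ is positive. The reform is *admissible* if

- no district loses: $\Pi_j(\hat s;T_j)\ge\Pi_j(s)$ for all $j$; and
- no district is paid to cut: $T_j\le0$ whenever $x_j>0$.

The second condition is a maintenance-of-effort rule. Caps and floors satisfy it automatically. So does the "tax-on-tax" of VS, as long as the districts that receive the proceeds do not reduce their spending. I do not require $\hat s$ to be an equilibrium of any game.

**Proposition 1.** *Let $\varepsilon$ be small, and consider an admissible reform of a status quo with $d=\hat s_1-s_1>0$. Let $k_1<\dots<k_m$ be the districts that cut, and let $X$ be the largest cut. Then $2\le m\le N-1$. With $\delta=\varepsilon^{1/(2^m-1)}$,*
$$d\le C\varepsilon X,\qquad x_{k_i}\le C\delta^{2^{m-i}}\quad(i=1,\dots,m).$$
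*In particular,*
$$d\le C\,\varepsilon^{1+1/(2^m-1)}.$$

Thus each extra dollar for the worst-funded schools requires a cut of at least $1/(C\varepsilon)$ dollars in some other district. The proof first shows that admissible cuts must be small. It then shows that every cutting district $k$ imposes the constraint
$$d+x_k^2\le C\Big(\varepsilon X+\sum_{j<k}x_j\Big). \tag{3}$$
The same constraint limits equal cuts, and determines the shape of any reform that attains the bound.

**Corollary 1.** *In the setting of Proposition 1:*

*i. If all cutting districts reduce expenditure by the same amount, then $d\le C\varepsilon^2$.*

*ii. Fix $\gamma>0$. If $d\ge\gamma\varepsilon\delta$ and $\varepsilon$ is small enough given $\gamma$, then $x_{k_i}\ge c_\gamma\delta^{2^{m-i}}$ for every $i$, where $c_\gamma>0$.*

### 3.2 Graded caps

To close the chain of compensation, some homes in low districts must compete with homes in the top district. In this subsection assume $\bar q>s^*_N-s^*_1$, and fix $b\in(s_N^*-s_1^*,\bar q]$. Fix also a smooth nondecreasing function $K$ on $[0,\infty)$, with $K(0)=0$ and $K=1$ on $[1,\infty)$. Consider the stocks
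$$Q_j(q)=(1-\eta_j)K(q/\sigma)+\eta_j\,q/b,\qquad0\le q\le b, \tag{4}$$
with $\sigma$ and $\eta_j$ small and positive. Most homes are nearly alike, and a fraction $\eta_j$ vary widely.

A *two-tier family* sets $\sigma=h$ and $\eta_j=\lambda_jh$, for fixed weights $\lambda_j>0$, and lets $h\to0$. Along such a family $\varepsilon/h$ has a positive limit. Constants in this subsection may depend on the family.

**Lemma 4.** *For the stocks (4), $\Pi_j$ extends to a smooth function of $(s,\sigma,\eta)$ near $(s^*,0,0)$, equal to $\Pi_j^0$ when $\sigma=\eta=0$. Moreover:*

*i. For $k>j$, $\partial_k\Pi_j=-\eta_jH_{jk}(s,\sigma,\eta)$, with $H_{jk}$ smooth and positive.*

*ii. If $b$ is close enough to $s^*_N-s^*_1$, then $\partial_1H_{1N}(s^*,0,0)>0$.*

*iii. For small $\sigma$ and $\eta$ there is exactly one status quo.*

For these stocks the best admissible increase can be computed to leading order. Define the positive numbers
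$$\kappa_j=-\tfrac12\partial_j^2\Pi^0_j(s^*),\qquad\beta_j=-\partial_{j-1}\Pi^0_j(s^*),\qquad\phi=\lim_{h\to0}\frac{-\partial_N\Pi_2(s)}{\varepsilon},$$
where $s$ is the status quo. The limit exists by Lemma 4. Put
$$M=2^{N-1},\qquad A=\kappa_2\prod_{j=3}^N(\kappa_j/\beta_j)^{2^{j-2}}.$$

**Proposition 2.** *Along any two-tier family, the supremum of $\hat s_1-s_1$ over admissible reforms is*
$$(1+o(1))\,\frac{M-1}{M\beta_2}\left(\frac{\phi^M}{MA}\right)^{1/(M-1)}\varepsilon^{1+1/(M-1)}.$$
*The same formula holds if transfers are prohibited.*

The reforms in Proposition 2 prescribe every district's spending. If the poor districts are left free, they must choose to spend more, yet not so much more that a capped district loses. Both requirements can be met.

**Proposition 3.** *Let $2\le m\le N-1$ and $\delta=\varepsilon^{1/(2^m-1)}$. There are a two-tier family and a number $\gamma>0$ with the following property. For small $\varepsilon$, cap school quality in each district $j>N-m$ at*
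$$s_j-\gamma\,\delta^{2^{N-j}},$$
*leave the other districts unconstrained, and make no transfers. The resulting game has an equilibrium in which:*

*i. every cap binds;*

*ii. spending in district 1 rises by an amount of exact order $\varepsilon\delta=\varepsilon^{1+1/(2^m-1)}$;*

*iii. every district gains strictly. The gain is of exact order $\varepsilon\delta$ for an uncapped district, and $\delta^{2^{N-j+1}}$ for a capped district $j$.*

Even with two capped districts, grading yields order $\varepsilon^{4/3}$ where equal cuts yield at most order $\varepsilon^2$. Each further capped district strictly improves the exponent. The largest payoff gain, however, goes to the top district.

### 3.3 Paying a district to spend less

The bound arises because higher spending at the bottom hurts the lowest cutting district, and cuts further up do little to compensate it. A transfer can compensate it directly.

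**Proposition 4.** *There is $\bar d>0$ such that, for small $\varepsilon$, every status quo has a reform with $\sum_jT_j=0$ in which every district gains strictly and $\hat s_1=s_1+\bar d$. Only district 2 cuts, and it receives a positive transfer.*

Districts $3,\dots,N$ keep their school quality and finance the transfers. They are willing to do so because district 2 becomes a weaker competitor for their buyers.

## 4 Conclusion

When homes are nearly identical and districts are strictly ranked, equal cuts can be improved upon by an unbounded factor. Repeated square roots give the best cap schedule, in order of magnitude. Adding floors or fees does not improve the exponent unless some district is paid to reduce its school spending.

These statements are asymptotic in $\varepsilon$ for a fixed number of districts, and they concern a one-period reform. As in VS, welfare is measured by the districts' objectives, so incoming buyers are not counted. The attainable redistribution when districts' housing markets overlap substantially is not determined here.

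## A Omitted proofs

**Lemma 1**

*Proof.* Only $\ell\le\bar s+\bar q$ matters. Let $z(\ell)=y(G(\ell))-P(\ell)$. Above $\min_js_j$ we have $v'(z)P'=1$, and $y\circ G$ is nondecreasing. So $v(z(\ell))+\ell$ is nondecreasing there. Since $v(0+)=-\infty$, $z$ stays in an interval $[\underline z,y(1)]$, with $\underline z>0$ independent of the profile and the stock. On this interval $\psi$ is smooth and increasing. Hence (1) has a unique solution, and $P$ is uniformly Lipschitz.

Let $P$ and $\tilde P$ correspond to CDFs $G,\tilde G$ and starting points $\ell_0\le\tilde\ell_0$. Above $\tilde\ell_0$,
$$(P-\tilde P)'=\alpha(\ell)\big[y(G)-y(\tilde G)-(P-\tilde P)\big]$$
for some positive bounded $\alpha$. Raising $s_k$ weakly lowers $G$ and weakly raises the starting point. It therefore weakly lowers $P$, and with it $R_j$ for $j\neq k$.

The same equation gives
$$\sup|P-\tilde P|\le C\Big(|\ell_0-\tilde\ell_0|+\int|G-\tilde G|\Big).$$
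This proves that $R^0_j$ is continuous. At a common profile, $\int|G-G^0|=\frac1N\sum_j\int q\,dQ_j$, so
$$\int|G-G^0|\le\varepsilon,\qquad\sup|P-P^0|\le C\varepsilon. \tag{5}$$
Since $P$ is Lipschitz, $|R_j-R^0_j|\le C\varepsilon$. ∎

**Lemma 2**

*Proof.* Define
$$a(\ell)=\psi'(z(\ell)),\qquad\Lambda(\ell',\ell)=\exp\Big(-\int_{\ell'}^\ell a\Big),$$
$$y_k=y(k/N),\qquad J_k=\psi(y_k-R^0_k)-\psi(y_{k-1}-R^0_k)>0 .$$

*Part i.* Integrating (1) gives $R^0_1=0$ and
$$v(y_j-R^0_{j+1})=v(y_j-R^0_j)-(s_{j+1}-s_j).$$
So $R^0_j$ is a smooth function of $s_1,\dots,s_j$. It is concave in $s_j$ because $v^{-1}$ is convex.

On $(s_j,s_{j+1})$ we have $(\log\psi(z^0))'=-a^0$. Hence $\Lambda^0(s_j,s_{j+1})=\psi(y_j-R^0_{j+1})/\psi(y_j-R^0_j)$. Differentiating the recursion yields
$$dR^0_{j+1}=\Lambda^0(s_j,s_{j+1})\big[dR^0_j-\psi(y_j-R^0_j)\,ds_j\big]+\psi(y_j-R^0_{j+1})\,ds_{j+1}.$$
Therefore, for $k<j$,
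$$-\partial_kR^0_j=\Lambda^0(s_k,s_j)\big[J_k+\mathbf 1_{\{k=1\}}\psi(y_0)\big]>0. \tag{6}$$

*Part ii.* Let $f_k$ be the density of $Q_k$. Above $s_1$, the derivative $\partial_kP$ solves
$$(\partial_kP)'=-a\,\Big[\tfrac1Ny'(G)f_k(\ell-s_k)+\partial_kP\Big],\qquad\partial_kP(s_1+)=-\mathbf 1_{\{k=1\}}\psi(y_0).$$
The differentiation is valid because the difference quotients solve linear equations whose coefficients converge boundedly almost everywhere. The initial value reflects the movement of the starting point when $k=1$.

Let $q_i\sim Q_i$ be independent, and put $L_i=s_i+q_i$. Solving the linear equation gives, for $k\ne j$,
$$-\partial_kR_j=\tfrac1N\,\mathbb E\big[\mathbf 1_{\{L_k<L_j\}}\Lambda(L_k,L_j)\,a(L_k)\,y'(G(L_k))\big]+\mathbf 1_{\{k=1\}}\psi(y_0)\,\mathbb E\,\Lambda(s_1,L_j). \tag{7}$$
Ties $L_k=L_j$ have probability zero, so (7) is continuous in $s$. Adding a constant to all school qualities leaves $R_j$ unchanged. Thus $R_j$ is continuously differentiable and $\partial_jR_j=-\sum_{k\ne j}\partial_kR_j$. The same identity holds for $R^0_j$, so it suffices to treat $k\ne j$.

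The integrands in (7) are uniformly bounded, and $\Pr(q_i\ge g)\le\varepsilon/g$ by Markov's inequality. If $k>j$, then $L_k<L_j$ requires $q_j\ge g$. Hence $|\partial_kR_j|\le C\varepsilon$.

If $k<j$, discard the event $q_k\ge g$ at a cost of $O(\varepsilon)$. On its complement $L_k<s_{k+1}\le L_j$. Each district below $k$ has all but a fraction $\varepsilon/g$ of its homes below $L_k$, and each district above $k$ has none. So
$$G(L_k)=\frac{k-1+Q_k(q_k)}N+O(\varepsilon),$$
where $Q_k(q_k)$ is uniform on $[0,1]$. By (5), $\int|a-a^0|\le C\varepsilon$, and
$$P(L_k)=R^0_k+O(q_k+\varepsilon),\qquad\Lambda(L_k,L_j)=\Lambda^0(s_k,s_j)+O(q_k+q_j+\varepsilon).$$
Since $\psi'$ and $y'$ are Lipschitz, the first term of (7) equals
$$\Lambda^0(s_k,s_j)\int_{(k-1)/N}^{k/N}\psi'(y(t)-R^0_k)\,y'(t)\,dt+O(\varepsilon)=\Lambda^0(s_k,s_j)J_k+O(\varepsilon).$$
Likewise $\mathbb E\Lambda(s_1,L_j)=\Lambda^0(s_1,s_j)+O(\varepsilon)$. Comparison with (6) completes the proof. None of the constants involves the bound on the densities. ∎

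**Lemma 3**

*Proof. Part i.* Suppose $s\ne s^*$. Among districts with $s_j<s^*_j$, choose one with the smallest $s_j$. Every other district either has not moved or has quality at least $s_j$ under both profiles. So $s$ and $(s_j,s^*_{-j})$ have the same minimum, and the same $G^0$ below $s_j$. By (1) and Assumption 1,
$$\Pi^0_j(s)=\Pi^0_j(s_j,s^*_{-j})<\Pi^0_j(s^*),$$
a contradiction.

*Part ii.* The gradient bound follows from (2) and Lemmas 1 and 2. At a status quo $\partial_j\Pi_j(s)=0$, so $|\partial_j\Pi^0_j(s)|\le C\varepsilon$. The function $\partial_j\Pi^0_j$ vanishes at $s^*$, depends only on $s_1,\dots,s_j$, and has derivative at most $-c$ in $s_j$. Hence
$$|s_j-s_j^*|\le C\varepsilon+C\sum_{l<j}|s_l-s^*_l|,$$
and induction on $j$ gives the claim.

*Part iii.* By Lemma 1, $\exp\Pi^0_j$ is continuous on $[0,\bar s]^N$, and $\exp\Pi_j\to\exp\Pi^0_j$ uniformly as $\varepsilon\to0$. By Assumption 1 and compactness, $\exp\Pi^0_j(s^*)$ strictly exceeds the maximum of $\exp\Pi^0_j(t,s^*_{-j})$ over $|t-s^*_j|\ge\rho'$. This strict inequality survives small perturbations. ∎

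**Proposition 1**

*Proof.* By Lemmas 2 and 3, for small $\varepsilon$ the following hold on $B$:
$$-C\le\partial_j\Pi_k\le-c\quad(j<k),\qquad|\partial_j\Pi_k|\le C\varepsilon\quad(j>k). \tag{8}$$

*Claim 1: $X\to0$ as $\varepsilon\to0$, uniformly over stocks, status quos and admissible reforms.* The profile $s-x$ is the coordinatewise minimum of $s$ and $\hat s$. If $j$ does not cut, Lemma 1 gives $\Pi_j(s-x)\ge\Pi_j(s)$. If $j$ cuts, then $T_j\le0$, and so
$$\Pi_j(s-x)\ge\Pi_j(\hat s;T_j)\ge\Pi_j(s).$$
Along any sequence with $\varepsilon\to0$ we have $s\to s^*$. By Lemma 1, each limit point of $s-x$ satisfies the hypothesis of Lemma 3.i, and so equals $s^*$. This proves the claim.

Put $d'=\min\{d,\rho/2\}$. Let $s'$ be obtained from $s-x$ by adding $d'$ to the first coordinate. Then $s'\le\hat s$, and $s'\in B$ for small $\varepsilon$. For each cutting district $k$,
$$\Pi_k(s')\ge\Pi_k(\hat s;T_k)\ge\Pi_k(s). \tag{9}$$

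*Claim 2: $2\le m\le N-1$.* District 1 does not cut, so $m\le N-1$. If only district $k$ cuts, then (8) gives $\Pi_k(s')<\Pi_k(\hat s_k,s_{-k})\le\Pi_k(s)$, contradicting (9).

If no district cuts, then $\Pi_j(\hat s)\le\Pi_j(\hat s_j,s_{-j})\le\Pi_j(s)$ for all $j$. Admissibility forces every $T_j\ge0$. Hence $T=0$ and all these inequalities are equalities. In particular $\hat s_2$ is a best response to $s_{-2}$, so $(\hat s_2,s_{-2})\in B$ by Lemma 3.iii. Adding $d'$ to the first coordinate strictly lowers $\Pi_2$, and moving on to $\hat s$ cannot raise it. This contradicts $\Pi_2(\hat s)=\Pi_2(s)$.

*Claim 3: inequality (3) holds.* Let $k$ cut, and move from $s$ to $s'$ one coordinate at a time, beginning with coordinate $k$. Since $\partial_k\Pi_k(s)=0$ and $\partial_k^2\Pi^0_k\le-c$, Lemma 3.ii gives
$$\partial_k\Pi_k(s_k-t,s_{-k})\ge ct-C\varepsilon\qquad(0\le t\le x_k).$$
The first move therefore changes $\Pi_k$ by at most $-cx_k^2+C\varepsilon x_k$. Bounding the other moves by (8), and using (9),
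$$0\le-cx_k^2-cd'+C\sum_{j<k}x_j+C\varepsilon X.$$
For $k=k_1$ the sum vanishes, so $d'\le C\varepsilon X<\rho/2$. Thus $d'=d$. This proves (3), and also $d\le C\varepsilon X$.

Finally, $\varepsilon X\le1$ for small $\varepsilon$, so induction in (3) gives $x_{k_i}\le C(\varepsilon X)^{1/2^i}$. Hence $X\le C(\varepsilon X)^{1/2^m}$, which means $X\le C\delta$. It follows that $\varepsilon X\le C\varepsilon\delta=C\delta^{2^m}$. Substituting this into the bounds on $d$ and $x_{k_i}$ completes the proof. ∎

**Corollary 1**

*Proof. Part i.* Since $e'$ is bounded above and away from zero, $x_{k_1}\ge cX$. Inequality (3) for $k_1$ gives $X^2\le C\varepsilon X$. So $X\le C\varepsilon$ and $d\le C\varepsilon^2$.

*Part ii.* From $d\le C\varepsilon X$ we get $X\ge\gamma\delta/C$. All cuts other than $x_{k_m}$ are $O(\delta^2)$, so $X=x_{k_m}$ for small $\varepsilon$. For $i\ge2$, inequality (3) and Proposition 1 give
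$$x_{k_i}^2\le Cx_{k_{i-1}}+C\delta^{2^{m-i+2}}.$$
If $x_{k_i}\ge c_\gamma\delta^{2^{m-i}}$, the last term is negligible relative to the left side. Downward induction on $i$ proves the claim. ∎

**Lemma 4**

*Proof.* For $s$ near $s^*$ and small $\sigma$, divide the range of location qualities at the points
$$s_1<s_1+\sigma<s_2<\dots<s_N<s_N+\sigma<s_1+b<\dots<s_N+b.$$
Parametrize each resulting interval affinely by $\nu\in[0,1]$. Its length, and each $Q_i(\ell-s_i)$ on it, are smooth functions of $(\nu,s,\sigma,\eta)$. This remains true at $\sigma=0$, because $K((\ell-s_i)/\sigma)=K(\nu)$ on $[s_i,s_i+\sigma]$.

Extend $y$ smoothly beyond $[0,1]$. On each interval, (1) becomes an equation in $\nu$ that depends smoothly on the parameters, and so does its solution. The function $R_j$ is the sum over intervals of $\int_0^1P\,(dQ_j/d\nu)\,d\nu$. It is therefore smooth, and it reduces to $R^0_j$ at $\sigma=\eta=0$.

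*Part i.* If $\eta_j=0$, only the interval $[s_j,s_j+\sigma]$ contributes to $R_j$, and $P$ there does not involve $s_k$ for $k>j$. Hence $\partial_k\Pi_j=-\eta_jH_{jk}$ with $H_{jk}$ smooth.

In (7), the event $L_k<L_j$ requires $q_j$ to come from the uniform component of (4). Divide (7) by $\eta_j$ and let $\sigma,\eta\to0$. As in the proof of Lemma 2, $L_k\to s_k$ in probability, and $G(L_k)$ converges in law to the uniform distribution on $[(k-1)/N,k/N]$. Both are independent of $L_j$. Thus
$$H_{jk}(s,0,0)=u'\big(W_j+R^0_j-e(s_j)\big)\,\frac{J_k}b\int_{s_k}^{s_j+b}\Lambda^0(s_k,\ell)\,d\ell>0 .$$

*Part ii.* By this formula, $bH_{1N}(s,0,0)=\int_{s_N}^{s_1+b}\chi(s,\ell)\,d\ell$, where $\chi$ is smooth, positive and independent of $b$. Its derivative in $s_1$ is
$$\chi(s,s_1+b)+\int_{s_N}^{s_1+b}\partial_1\chi(s,\ell)\,d\ell .$$
At $s^*$ this tends to $\chi(s^*,s^*_N)>0$ as $b\downarrow s^*_N-s^*_1$.

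*Part iii.* At $(s^*,0,0)$, the system $\partial_j\Pi_j=0$, $j=1,\dots,N$, has a triangular Jacobian in $s$ with negative diagonal. It therefore has a locally unique solution for small $\sigma$ and $\eta$. Each $\Pi_j$ is strictly concave in $s_j$ on a fixed neighborhood of $s^*$, and Lemma 3.iii excludes deviations outside that neighborhood. So the solution is an equilibrium. By Lemma 3.ii it is the only status quo. ∎

**Proposition 2**

*Proof.* Let $\delta=\varepsilon^{1/(M-1)}$, so that $\varepsilon\delta=\delta^M$. Consider profiles
$$\hat s_1=s_1+\zeta\delta^M,\qquad\hat s_j=s_j-\xi_j\delta^{2^{N-j}}\quad(j\ge2),$$
and write $\Delta_j=\Pi_j(\hat s)-\Pi_j(s)$. To evaluate $\Delta_j$, move coordinate $j$ first, using $\partial_j\Pi_j(s)=0$ and Taylor's theorem. Then move the other coordinates, using Lemma 4. Uniformly over bounded nonnegative $(\zeta,\xi)$,
$$\begin{aligned}
\Delta_1/\delta^M&\to\phi_1\xi_N,\\
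\Delta_2/\delta^M&\to\phi\,\xi_N-\kappa_2\xi_2^2-\beta_2\zeta,\\
\Delta_j/\delta^{2^{N-j+1}}&\to\beta_j\xi_{j-1}-\kappa_j\xi_j^2\qquad(j\ge3),
\end{aligned}\tag{10}$$
where $\phi_1=H_{1N}(s^*,0,0)\lim_{h\to0}\eta_1/\varepsilon>0$. In the first two lines, cuts by higher districts other than $N$ contribute $O(\varepsilon\delta^2)$. In the third, districts other than $j-1$ and $j$ contribute $O(\delta^{2^{N-j+2}})$.

*Upper bound.* By Proposition 1, an admissible reform with fewer than $N-1$ cutting districts raises $s_1$ by $o(\delta^M)$ at most. Any other admissible reform that raises $s_1$ has the form above, with $(\zeta,\xi)$ bounded. It has $T_j\le0$, and hence $\Delta_j\ge0$, for all $j\ge2$.

By (10), each limit point of $(\zeta,\xi)$ satisfies $\xi_{j-1}\ge(\kappa_j/\beta_j)\xi_j^2$ for $j\ge3$. Iterating gives $\kappa_2\xi_2^2\ge A\xi_N^M$, and so
$$\beta_2\zeta\le\phi\,\xi_N-A\xi_N^M.$$
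The right side is maximized at $\xi_N=(\phi/(MA))^{1/(M-1)}$, where it equals $(1-1/M)\phi\,\xi_N$. This is the stated constant, multiplied by $\beta_2$.

*Lower bound.* Take this $\xi_N$ and any positive $\zeta$ below the stated constant. For $j=N,\dots,3$, choose $\xi_{j-1}$ slightly above $(\kappa_j/\beta_j)\xi_j^2$. All limits in (10) are then positive. So the reform with $T=0$ is admissible for small $\varepsilon$. ∎

**Proposition 3**

*Proof.* Choose $b$ as in Lemma 4.ii, and let $\eta_j=\lambda^{N-j}h$ with $\lambda\in(0,1)$. In this proof $c$ and $C$ do not depend on $\lambda$ or $\gamma$, and $o(\cdot)$ refers to $h\to0$ with both fixed. Note that $ch\le\varepsilon\le Ch$.

Let $n=N-m$. Put $x_j=\gamma\delta^{2^{N-j}}$ for $j>n$, and $X=x_N$. Then
$$x_{n+1}^2=\gamma\varepsilon X,\qquad x_j^2=\gamma x_{j-1}\quad(j>n+1). \tag{11}$$
Write $\Phi_j=\partial_j\Pi_j$. Near $(s^*,0,0)$, Lemma 4 gives
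$$\partial_j\Phi_j\le-c,\qquad|\nabla\Phi_j|\le C,\qquad\partial_k\Phi_j=-\eta_j\,\partial_jH_{jk}=O(\eta_j)\quad(k>j). \tag{12}$$

*Part 1: the uncapped districts.* Set $\hat s_j=s_j-x_j$ for $j>n$. Determine $\hat s_1,\dots,\hat s_n$ from $\Phi_1=\dots=\Phi_n=0$ by the implicit function theorem, which applies as in Lemma 4.iii. With zero cuts the solution is the status quo. So $d_j=\hat s_j-s_j$ satisfies $|d_j|\le CX$ for all $j$.

For $j\le n$ we have $\Phi_j(\hat s)=\Phi_j(s)=0$, and (12) gives $|d_j|\le C(\sum_{l<j}|d_l|+\eta_jX)$. Since $\eta_j$ increases with $j$, induction yields
$$|d_j|\le C\eta_jX\qquad(j\le n). \tag{13}$$
In particular $d_k=o(X)$ for all $k<N$. The mean value theorem for $\Phi_1$ now gives
$$0=\partial_1\Phi_1\cdot d_1+\eta_1X\big(\partial_1H_{1N}+o(1)\big),$$
with derivatives evaluated between $s$ and $\hat s$. By Lemma 4.ii, $d_1\ge c\eta_1X$. Together with (13), this shows that $d_1$ has exact order $\varepsilon\delta$.

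*Part 2: equilibrium.* For $j>n$, (12) gives
$$\Phi_j(\hat s)\ge cx_j-C\sum_{l<j}|d_l|-C\varepsilon X=(c-o(1))\,x_j>0 .$$
Each $\Pi_j$ is strictly concave in $s_j$ on a fixed neighborhood of $s^*$. Within it, the cap is therefore optimal for each capped district, and $\hat s_j$ is optimal for each uncapped district. Lemma 3.iii excludes deviations outside the neighborhood. So $\hat s$ is an equilibrium in which every cap binds.

*Part 3: payoffs.* Let $\Delta_j=\Pi_j(\hat s)-\Pi_j(s)$, and move coordinate $j$ first. This costs between $0$ and $Cd_j^2$. Cuts by other districts weakly help $j$. If $j<N$, the cut by district $N$ contributes at least $c\eta_jX$. If $j>n+1$, the cut by district $j-1$ contributes at least $cx_{j-1}$.

An uncapped district $l<j$ changes $\Pi_j$ by $O(\eta_lX)$, and an uncapped district $l>j$ changes it by $O(\eta_j\eta_lX)$. Using (11) and (13),
$$\begin{aligned}
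\Delta_j&\ge(c-C\lambda-o(1))\,\eta_jX&&(j\le n),\\
\Delta_{n+1}&\ge(c-C\lambda)\,\eta_{n+1}X-C\gamma\varepsilon X,\\
\Delta_j&\ge(c-C\gamma-o(1))\,x_{j-1}&&(j>n+1).
\end{aligned}$$
The second line uses $n+1<N$, which holds because $m\ge2$. Choose $\lambda$ small, and then $\gamma$ small relative to $\lambda^{N}$. All three bounds are then positive and of the stated orders. The matching upper bounds follow from $\Delta_j\le C\sum_{l<j}|d_l|+C\varepsilon X$. ∎

**Proposition 4**

*Proof.* Start from $s^*$ in the benchmark. For $t,x>0$, lower $s_2$ by $x$ and raise $s_1$ by $t^2x$. Set $T_1=T_2=tx$, and $T_j=-2tx/(N-2)$ for $j\ge3$. Let $u'_j$ be the marginal utility of district $j$'s owners at $s^*$. At $x=0$, the derivatives in $x$ of the payoffs of district 1, district 2 and district $j\ge3$ are, respectively,
$$tu_1',\qquad tu'_2+t^2\partial_1\Pi^0_2,\qquad-\partial_2\Pi^0_j+t^2\partial_1\Pi^0_j-\frac{2tu'_j}{N-2}.$$
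By Lemma 2, $\partial_2\Pi_j^0<0$ for $j\ge3$, so all of these are positive for small $t$.

Fix such a $t$, and then a small $x$ at which every district gains strictly. By Lemmas 1 and 3.ii, the same changes and transfers give strict gains from every status quo when $\varepsilon$ is small. Take $\bar d=t^2x$. ∎

## References

Akerlof, G. A. and J. L. Yellen (1985). Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review* 75(4), 708–720.

Calabrese, S., D. Epple and R. Romano (2024). The political economy of school finance systems with endogenous state and local tax policies. NBER Working Paper 33212.

Elliott, M. and B. Golub (2019). A network approach to public goods. *Journal of Political Economy* 127(2), 730–776.

Fernández, R. and R. Rogerson (1996). Income distribution, communities, and the quality of public education. *Quarterly Journal of Economics* 111(1), 135–164.

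Hoxby, C. M. (2001). All school finance equalizations are not created equal. *Quarterly Journal of Economics* 116(4), 1189–1231.

Määttänen, N. and M. Terviö (2014). Income distribution and housing prices: An assignment model approach. *Journal of Economic Theory* 151, 381–410.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10(4), 1228–1248.

Valenzuela-Stookey, Q. (2020). Redistribution through tax relief. arXiv:2011.03878.
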